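\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Srep}{S_{\rm rep}}

\title{\LARGE\bf Distinguishing Infections on Overlapping Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outbreak can usually be blamed on more than one contact network, and the candidates tend to share most of their edges. Milling, Caramanis, Mannor and Shakkottai showed that one partially reported snapshot of an epidemic identifies the \emph{causative network} when the two candidates have independent neighborhoods. We remove this assumption. For any two graphs we construct a linear-time test that knows neither the source nor the age of the epidemic. Suppose the epidemic has reached $M$ of the edges on which the graphs disagree, and that $N$ such edges lie at its front and satisfy a mild local condition. At a fixed reporting rate, the test errs with probability $\exp(-\Omega(N^2/M))$, and this order of exponent is optimal in the worst case.

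It follows that a sparse expander, such as the giant component of an Erd\H{o}s--R\'enyi graph, can be told apart from \emph{every} sparse graph that differs from it in a fixed fraction of the edges. One snapshot of an outbreak of linear size suffices, even if a polynomially small fraction of the infected nodes report. When the rival graph is obtained by deleting random edges, any diverging number of deleted edges is enough. We also treat grids of every dimension $d\ge2$.
\end{abstract}

\section{Introduction}

A virus on a fleet of phones may travel by messaging alone, or by messaging and Bluetooth together. A disease may pass within households and workplaces, or between classmates as well. To contain it, one needs to know which contacts carry the infection. These contacts form its \emph{causative network}.

Milling, Caramanis, Mannor and Shakkottai \cite{mcms} asked whether this network can be identified from very little data: a random subset of the nodes that are infected at one instant. They gave a positive answer for two candidates with \emph{independent neighborhoods}, meaning that the nodes of one graph are matched to those of the other uniformly at random. An epidemic on one graph is then a uniformly random set on the other, so it is enough to ask where the reports are more clustered.

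In the examples above, however, one candidate contains the other, and an epidemic on either may be clustered on both. It is not clear that the problem then has a solution at all. The source and the age of the epidemic are unknown, so a difference in speed is of no use. Two different graphs can even have exactly the same possible infected sets. We show that the problem does have a solution, whatever the relation between the two graphs. The information lies in the fine structure of the epidemic's front.

\subsection{Setting and Results}

A susceptible-infected (SI) epidemic spreads on one of two known graphs, $G_1$ or $G_2$, on the same $n$ nodes. At an unknown time, each infected node reports with probability $q$. We call an edge \emph{disputed} if it belongs to exactly one of the graphs. Our contributions are the following.

\begin{itemize}
\item[(i)] \textbf{Algorithm:} We show that an epidemic approaching a disputed edge can produce a small local pattern, a \emph{witness}, that is evidence against the other graph whatever has happened elsewhere. Three types of witness cover every way in which two graphs can differ. The Witness Algorithm adds up this evidence in linear time.

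\item[(ii)] \textbf{General Graphs:} Suppose $N$ disputed edges are exposed to the front, in the sense of Definition~\ref{def:exposed}, and the epidemic has come close to at most $M$ disputed edges. The algorithm then errs with probability at most $C\exp(-cq^rN^2/M)$, for constants $c,C,r$ (Theorem~\ref{thm:main}). For fixed $q<1$, no test achieves a larger order of exponent in the worst case (Theorem~\ref{thm:converse}). So $N\gg\sqrt M$ is the right condition.

\item[(iii)] \textbf{Erd\H{o}s--R\'enyi Graphs and Expanders:} For outbreaks of linear size, a sparse expander is distinguishable from every sparse graph at edit distance $\epsilon n$ or more, with error $C\exp(-cq^rn)$ (Theorem~\ref{thm:expander}). One snapshot can therefore choose among exponentially many networks. If $G_2$ is $G_1$ with $D$ random edges deleted, the error is $C\exp(-cq^rD)$, and $D\to\infty$ is also necessary (Theorem~\ref{thm:few}).

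\item[(iv)] \textbf{Grids:} A grid of dimension $d\ge2$ is distinguishable from every short-range graph that differs from it near each node, already for outbreaks of polylogarithmic size (Theorem~\ref{thm:grid}).
\end{itemize}

Overlap has a price. Under independent neighborhoods, order $\log n$ reports can suffice \cite{mcms}. In Theorem~\ref{thm:expander} we use $\omega(n^{1-1/r})$ reports, and we show that order $\sqrt n$ are necessary. We do not determine the optimal power of $n$.

\subsection{Related Work}

The graph comparison problem is due to Milling et al.\ \cite{mcms}, who later allowed false positives \cite{noisy}. Meirom et al.\ \cite{meirom} use local counts to separate an epidemic from a random sickness. The work closest to ours is that of Khim and Loh \cite{khim}, who also set out to remove independent neighborhoods. They study a model with external infections and give a permutation test. It is valid when every permutation of the nodes is a product of an automorphism of one graph and an automorphism of the other, as for a star and a vertex-transitive graph. We need no symmetry.

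Other work on learning networks uses richer data. Graphs can be reconstructed from many independent cascades, with infection times \cite{netrapalli} or without them \cite{amin}. High-degree nodes can be found from the infection times of a few cascades \cite{mossel}. By contrast, unlabeled infection times need not determine the graph \cite{lalovic}. Inference from a single sample is well developed for Ising models \cite{dagan}, where the conditional law of a node given the rest is local and explicit. An SI snapshot has no such description, because the infection times are hidden.

Several of our tools are classical. We use the likelihood of a fully observed Markovian epidemic \cite{andersson}, Besag's idea of conditioning so that separated blocks become independent \cite{besag}, and the unbiased inversion of a reporting channel, as in randomized response \cite{warner}. For grids we follow \cite{mcms} in using Kesten's shape theorem \cite{kesten}.

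\subsection{Outline of the Paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:general} presents the algorithm, its guarantee for general graphs, and the converse. Section~\ref{sec:topologies} applies the guarantee to expanders, Erd\H{o}s--R\'enyi graphs and grids.

\section{The Model}\label{sec:model}

Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be simple undirected graphs with $|V|=n$, and let $H=(V,E_1\cup E_2)$. We write $D=|E_1\triangle E_2|$ for the number of disputed edges.

\subsection{Objective}

A test is given the two graphs, the reporting probability $q$, and the set $\Srep$ of reporting nodes. It must name the graph on which the epidemic spreads. It knows neither the seeds nor the observation time, and these may differ under the two hypotheses. In particular, a common transmission rate need not be known, since it only rescales time.

\subsection{Infection Model}

Under $P_i$, each edge of $G_i$ carries an independent rate-one Poisson clock in each direction. A nonempty set $S_0$ of seeds is infected at time $0$. When the clock from $u$ to $v$ rings and $u$ is infected, $v$ becomes infected and remains so. Let $S_t$ be the infected set at time $t$. At a deterministic time $t$, each node of $S_t$ joins $\Srep$ independently with probability $q\in(0,1]$. With one seed, this is the model of \cite{mcms}.

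\subsection{Graph Structure}

For an edge $e$, let $B(e,j)$ be the set of nodes within $H$-distance $j$ of an endpoint of $e$. Let $\Gamma_G(U)$ be the set $U$ together with its neighbors in a graph $G$. A \emph{bare path} of $G$ is a path all of whose nodes have degree two in $G$.

Fix a nondecreasing function $g:\{0,1,\dots\}\to\{1,2,\dots\}$, which is a parameter of the algorithm. Lemma~\ref{lem:witness} supplies a radius $R=R(g)$. We set
\[
r=R\,(g(R)+1),\qquad \Delta=g(2R).
\]
A disputed edge $e$ is \emph{usable} if all nodes of $B(e,2R)$ have $H$-degree at most $\Delta$. For the analysis we also fix an integer $\rho>R$.

\begin{definition}\label{def:exposed}
Let $G\in\{G_1,G_2\}$ and $S\subseteq V$. A disputed edge $e$ is \emph{exposed to $S$ in $G$} if it satisfies two conditions.
\begin{itemize}
\item[] \textbf{Front Condition:} $B(e,R)\cap S=\emptyset$, and some endpoint of $e$ is within $G$-distance $\rho$ of $S$.
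\item[] \textbf{Branching Condition:} For each $j\le2\rho$, all nodes of $B(e,j)$ have $H$-degree at most $g(j)$, and every bare path of $G$ that meets $B(e,j)$ has at most $g(j)$ nodes.
\end{itemize}
\end{definition}

Exposed edges are usable. If degrees are bounded and $G$ has minimum degree at least three, the branching condition holds everywhere with $g$ constant. Letting $g$ grow will accommodate unbounded degrees. Neither condition restricts \emph{how} the two graphs differ.

\section{Graph Comparison Problem}\label{sec:general}

In this section $(G,G')$ stands for either $(G_1,G_2)$ or $(G_2,G_1)$. Until Section~\ref{sec:converse}, $C$ denotes a constant that depends only on $g$ and may change from line to line.

\subsection{The Witness Algorithm}

A \emph{witness for $G$} consists of a window $W\subseteq V$, a nonempty pattern $A\subseteq W$, and a score $\psi$. The score is a function of the infected part $X=S_t\cap W$ of the window. There are three types.

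\medskip\noindent\textbf{Type I: something happened that $G'$ forbids.} For a node $v$, take $W=\Gamma_{G'}(v)$, $A=\{v\}$ and $\psi(X)=\one\{X=A\}$.

\medskip\noindent\textbf{Type II: something failed to happen that $G'$ makes likely.} Call $X\subseteq W$ \emph{stranded} if it has a nonempty subset $Y$ with $\Gamma_G(Y)\subseteq W$ and $\Gamma_G(Y)\cap X=Y$. An epidemic on $G$ never produces a stranded set in a window without seeds.

Let $1\le j<|A|$. Suppose that every $X\subseteq A$ with $|A\setminus X|\le j$ can be made stranded by adding at most $j$ nodes of $W$, one at a time, each $G'$-adjacent to a node already present. Then $W$ and $A$ form a witness, with score
\[
\psi(X)=\one\{X=A\}-\lambda\,\one\{X\text{ is stranded}\},\qquad \lambda=j!\,\Delta^je^{\Delta|W|}.
\]

\noindent\textbf{Type III: the odds are wrong for $G'$.} Joining two leaves with a common neighbor does not change which sets can be infected from elsewhere. We therefore need a quantitative witness too.

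A \emph{stem} is a path $p_0,\dots,p_k$ of both graphs that is induced in $H$. Let $T_1,T_2$ be two sets of $j\ge1$ nodes each, off the stem, with no $H$-neighbors among $p_0,\dots,p_{k-1}$. For such a set, put
\[
w(T)=\sum_{\text{orderings }u_1,\dots,u_j\text{ of }T}\ \prod_{l=1}^{j}\#\bigl\{G\text{-neighbors of }u_l\text{ in }\{p_k,u_1,\dots,u_{l-1}\}\bigr\}.
\]
Let $K$ be the number of $G$-edges from $p_1,\dots,p_{k-1}$ to nodes off the stem. Define $w'$ and $K'$ in the same way from $G'$. Let $b$ be the sum of the $H$-degrees in $\{p_k\}\cup T_1\cup T_2$, and set
\[
\kappa=\frac{w(T_1)}{w(T_2)},\qquad \kappa'=\frac{w'(T_1)}{w'(T_2)},\qquad \eta=\frac{b(j+1)}{\min(K,K')-1}.
\]
We have a witness if the four weights are positive, $0<\eta<1$, and $(1-\eta)^2\kappa>\kappa'$. Write $U=\{p_1,\dots,p_k\}\cup T_1\cup T_2$ and $A_i=\{p_0,\dots,p_k\}\cup T_i$. The window is $W=\Gamma_H(U)$, the pattern is $A=A_1$, and
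\[
\psi(X)=\one\{X=A_1\}-\frac{\kappa'}{1-\eta}\,\one\{X=A_2\}.
\]
The stem serves as a clock. If the infection has run along it without infecting any of its many side neighbors, then $p_k$ was probably infected a moment ago. The odds of $T_1$ against $T_2$ are then close to $\kappa$ under $G$ and close to $\kappa'$ under $G'$, whatever the earlier history.

\medskip
Let $F$ be a set of usable edges, by default all of them. Let $\mathcal W_i$ be the set of witnesses for $G_i$ with $|W|\le r$ and $W\subseteq B(e,R)$ for some $e\in F$. There are at most $C$ of these per edge. Their parameters take finitely many values, so $|\psi|\le C$. Also $\psi(\emptyset)=0$.

The scores are not observed. We put $\hat x_v=\one\{v\in\Srep\}/q$ and estimate them by
\begin{equation}\label{eq:est}
\hat\psi=\sum_{X\subseteq W}\psi(X)\prod_{v\in X}\hat x_v\prod_{v\in W\setminus X}(1-\hat x_v).
\end{equation}

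\begin{algorithm}[h]
\caption{Witness Algorithm}
\textbf{Input:} Graphs $G_1,G_2$; reports $\Srep$; probability $q$; edge set $F$; threshold $\theta$\\
\textbf{Output:} $G_1$ or $G_2$
\begin{algorithmic}
\STATE List $\mathcal W_1$ and $\mathcal W_2$, and compute each $\hat\psi$ from \eqref{eq:est}
\STATE $\hat\Psi\gets\sum_{\mathcal W_1}\hat\psi-\sum_{\mathcal W_2}\hat\psi$
\IF{$\hat\Psi>\theta$}
\RETURN $G_1$
\ELSE
\RETURN $G_2$
\ENDIF
\end{algorithmic}
\end{algorithm}

For fixed $g$, the algorithm uses $O(n+|E_1|+|E_2|)$ arithmetic operations.

\subsection{Main Result: General Graphs}

Let $M_s$ be the number of edges $e\in F$ for which $B(e,R)$ meets $S_s$. Fix a lag $\tau>0$. For $t\ge\tau$, let $Z$ be the number of edges of $F$ that are exposed to $S_{t-\tau}$ in the true graph.

\begin{theorem}\label{thm:main}
There are constants $C=C(g)$ and $c=c(g,\rho,\tau)>0$ such that the following hold for all $G_1$, $G_2$, $F$, $S_0$, $t$ and $q$.
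\begin{itemize}
\item[(a)] For all $u,M>0$,
\[
P_1\bigl(\hat\Psi\le-CM_0-u,\ M_t\le M\bigr)\le C\exp\Bigl(-\frac{q^ru^2}{C(M+u)}\Bigr).
\]
\item[(b)] If $t\ge\tau$, $0<N\le M$ and $M_0\le cN$, then
\[
P_1\bigl(\hat\Psi\le cN,\ Z\ge N,\ M_t\le M\bigr)\le C\exp\Bigl(-\frac{cq^rN^2}{M}\Bigr).
\]
\end{itemize}
The same bounds hold under $P_2$ for $-\hat\Psi$. Moreover $M_0\le C|S_0|$.
\end{theorem}

By (b), the threshold $\theta=0$ works whenever the true graph exposes enough edges. By (a), the statistic does not point strongly the wrong way on any graph. With a positive threshold, we therefore need to understand the epidemic on $G_1$ only.

The proof uses three lemmas. The first shows that the three types of witness are exhaustive.

\begin{lemma}\label{lem:witness}
There is an integer $R=R(g)$ with the following property. Let $e$ be exposed to $S$ in $G$. Then there are a witness for $G$ with $W\subseteq B(e,R)$ and $|W|\le r$, and a set $Q\subseteq B(e,\rho)\setminus S$ of at most $\rho+1$ nodes, such that $Q\cap W=A$ and the nodes of $Q$ can be added to $S$ one at a time along edges of $G$. If $g$ is a constant, then $R$ and $r$ are bounded by polynomials in it.
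\end{lemma}

\begin{proof}
Write $e=\{x,y\}$, where $x$ is at least as close to $S$ in $G$ as $y$ is. Let $v_0,\dots,v_m=x$ be a shortest $G$-path from $S$ to $x$. It is induced in $G$ and does not contain $y$. Put $Q_i=\{v_1,\dots,v_i\}$. For a node $u$, let
\[
f(u)=\min\{i:v_iu\text{ is an edge of }G\},\qquad f'(u)=\min\{i:v_iu\text{ is an edge of }G'\},
\]
with $\min\emptyset=\infty$. Thus $f(v_i)=i-1$ for $i\ge1$. A \emph{side node} is a node $z$ off the path with $f(z)<\infty$.

\emph{Finding side nodes.} Define $L(a,0)=1$ and $L(a,k)=s+L(a+s,k-1)$, where $s=g(a+1)+3$. We claim:
\begin{itemize}
\item[$(*)$] If $v_i\in B(e,a)$ and $a+L(a,k)\le R$, there are $k$ side nodes with $i-L(a,k)<f(z)<i$.
\end{itemize}
Indeed, $v_0\notin B(e,R)$ gives $i>L(a,k)$. By the branching condition, one of the nodes $v_{i-1},\dots,v_{i-1-g(a+1)}$, say $v_l$, has $G$-degree at least three. It has a neighbor $z$ off the path, and $l-2\le f(z)\le l$ because the path is shortest. Hence $i-s\le f(z)<i$. Induction on $k$, starting from $v_{i-s}\in B(e,a+s)$, proves $(*)$.

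\emph{Constants.} Set
\begin{align*}
R_1&=L(0,\,2g(0)+3), & K_0&=5g(R_1)^2(R_1+2)^2+1, & R_2&=R_1+L(R_1,K_0),\\
L_0&=L(R_2+1,\,g(R_2)+2), & R_3&=R_2+1+L_0, & R&=R_3+3.
\end{align*}
For constant $g$ we have $L(a,k)=k(g+3)+1$, so all of these are polynomial in $g$. Each window below lies in $B(e,R)$ and is a union of at most $R$ closed neighborhoods, so it has at most $r$ nodes.

\emph{Case 1: some $u\in B(e,R_3)$ has $f(u)<f'(u)$.} Take $Q=Q_{f(u)}\cup\{u\}$. No $G'$-neighbor of $u$ lies in $Q$, so the Type I witness at $u$ works.

\emph{Case 2: some $v_l\in B(e,R_3)$ has $i:=f'(v_l)\le l-3$.} Take
\[
A=\{v_i,v_{i+1}\},\qquad W=\Gamma_G(\{v_{i+1},v_l\}),\qquad Q=Q_{i+1},\qquad j=1.
\]
The set $\Gamma_G(v_l)$ misses $Q$, so $Q\cap W=A$. The set $\{v_{i+1}\}$ is stranded. The sets $\{v_i\}$ and $A$ become stranded when $v_l$ is added. This is a Type II witness.

From now on, assume that Cases 1 and 2 do not apply. Then every $v_l\in B(e,R_3)$ is $G'$-adjacent to $v_{l-1}$ or $v_{l-2}$.

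\emph{Case 3: some $u\in B(e,R_2)$ has $i:=f'(u)<f(u)$.} Then $\Gamma_G(u)$ misses $Q_i$. We have $v_i\in B(e,R_2+1)$ and $|\Gamma_G(u)|\le g(R_2)+1$. So $(*)$ gives a side node $z\notin\Gamma_G(u)$ with $i-L_0<h:=f(z)<i$. The nodes $v_{h-1},\dots,v_i$ lie in $B(e,R_3)$. Take
\[
A=\{v_{h-1},\dots,v_i,z\},\quad W=\Gamma_G(\{v_h,\dots,v_i,z,u\}),\quad Q=Q_i\cup\{z\},\quad j=i-h+1.
\]
Then $Q\cap W=A$. Let $X\subseteq A$ satisfy $|A\setminus X|\le j$, which means $|X|\ge2$.

The only $G$-neighbor of $v_{h-1}$ in $A$ is $v_h$. If $X$ does not contain both of these nodes, it is already stranded, with $Y=X\setminus\{v_{h-1}\}$. If it contains both, we add the missing nodes among $v_{h+1},\dots,v_i$ in order along edges of $G'$, and then add $u$. This takes at most $j$ steps, and the result is stranded with $Y=\{u\}$. Again we have a Type II witness.

\emph{Case 4: $f=f'$ on $B(e,R_2)$.} This is the only remaining case. The nodes $v_{m-R_2},\dots,v_m$ now form a path of both graphs, induced in $H$.

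The node $y$ is adjacent to $v_m$ in exactly one graph, so $f(y)=f'(y)<m$. Its $G$-distance from $S$ is at least $m$, so $f(y)=f'(y)=m-1$. Since $|B(e,1)|\le2g(0)+2$, $(*)$ gives a side node $z\notin B(e,1)$ with $m-R_1<h:=f(z)=f'(z)<m$.

Take the stem $v_{m-R_2},\dots,v_h$. Applying $(*)$ at $v_{m-R_1}$ gives $K_0$ side nodes with $m-R_2<f=f'<m-R_1$. Hence $K,K'\ge K_0$. If no edge between $z$ and the path is disputed, take
\[
T_1=\{v_{h+1},\dots,v_m,y\},\qquad T_2=\{v_{h+1},\dots,v_m,z\}.
\]
Otherwise let $l$ be least such that $zv_l$ is disputed. Then $h<l<m$, and we take
\[
T_1=\{v_{h+1},\dots,v_l,z\},\qquad T_2=\{v_{h+1},\dots,v_{l+1}\}.
\]
All these nodes have $f=f'\ge h$, so they touch the stem only at $v_h$. Both graphs are connected on $\{v_h\}\cup T_1$ and on $\{v_h\}\cup T_2$, so the four weights are positive.

The graphs agree on $\{v_h\}\cup T_2$, so $w(T_2)=w'(T_2)$. They differ in exactly one edge on $\{v_h\}\cup T_1$. Adding that edge raises one factor by $1$ in every term of the weight, and all factors are at most $g(R_1)$. Hence one of $\kappa/\kappa'$ and $\kappa'/\kappa$ is at least $1+1/g(R_1)$. Exchanging $T_1$ and $T_2$ if necessary, we may assume it is $\kappa/\kappa'$.

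We also have $j\le R_1$ and $b\le(R_1+2)g(R_1)$, so $\eta\le1/(5g(R_1))$. It follows that $(1-\eta)^2\kappa>\kappa'$, and we have a Type III witness. Take $Q=Q_h\cup T_1$. Every node of $U$ has $f=f'\ge m-R_2$, so $Q\cap W=A_1$.
\end{proof}

The next two lemmas control the scores. Call a family of witnesses from $\mathcal W_1\cup\mathcal W_2$ \emph{separated} if its windows are pairwise disjoint and contain no seeds. For such a family, let $\mathcal E_J$ be the event that at most $J$ of its windows meet $S_t$.

\begin{lemma}\label{lem:two}
If the epidemic spreads on $G'$, then every separated family of Type II witnesses for $G$ satisfies
\begin{equation}\label{eq:tail}
P\Bigl(\sum\psi\ge u,\ \mathcal E_J\Bigr)\le\exp\bigl(-u^2/(CJ)\bigr)\qquad(u>0).
\end{equation}
\end{lemma}

\begin{proof}
For each witness, let $\sigma$ be the first time at or after $\max(0,t-1)$ at which $X_\sigma=S_\sigma\cap W$ satisfies $X_\sigma\subseteq A$ and $|A\setminus X_\sigma|\le j$. The witness is \emph{triggered} if $\sigma\le t$. An untriggered witness has $\psi\le0$, and the window of a triggered witness meets $S_t$.

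For a triggered witness put $s=t-\sigma\le1$. Either $s=1$, or $\sigma$ is a jump time and $|A\setminus X_\sigma|=j$. Fix a sequence of $l\le j$ directed edges of $G'$ that makes $X_\sigma$ stranded. Consider two events that depend only on the clocks directed into $W$ during $(\sigma,t]$:
\begin{itemize}
\item $\mathcal A$: every node of $A\setminus X_\sigma$ receives a ring;
\item $\mathcal C$: the $l$ chosen clocks ring once each, in order, and no other clock into $W$ rings.
\end{itemize}
The pattern $A$ at time $t$ requires $\mathcal A$, while $\mathcal C$ forces a stranded set. So $\psi\le\xi:=\one_{\mathcal A}-\lambda\one_{\mathcal C}$. Given the past at time $\sigma$,
\[
P(\mathcal A)\le(\Delta s)^j,\qquad P(\mathcal C)\ge e^{-\Delta|W|}\frac{s^l}{l!}\ge e^{-\Delta|W|}\frac{s^j}{j!}.
\]
Thus $\xi$ has nonpositive conditional mean.

To combine the witnesses, construct the epidemic as follows. When a witness is triggered, replace the future of the clocks into its window by a fresh independent copy. By the strong Markov property, this does not change the law of the process. Order the triggered witnesses by $\sigma$, breaking ties in a fixed way.

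The identity of the $i$th triggered witness, its time $\sigma$ and its state $X_\sigma$ are determined by the original clocks and the first $i-1$ fresh copies. Its variable $\xi$ depends on these data and on its own fresh copy, since the windows are disjoint. The successive values of $\xi$, padded with zeros, are therefore bounded supermartingale differences. On $\mathcal E_J$, the sum of the first $J$ of them dominates $\sum\psi$. Azuma's inequality gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:three}
There is $\gamma=\gamma(g)\in(0,1]$ such that the following holds for every separated family of Type III witnesses for $G$. If the epidemic spreads on $G'$, then \eqref{eq:tail} holds. If it spreads on $G$, then \eqref{eq:tail} holds with $\gamma\one\{X=A\}-\psi$ in place of $\psi$.
\end{lemma}

\begin{proof}
Let the epidemic spread on $G$. Let $a_v$ be the age of the infection of $v$ at time $t$, so that $a_v=t$ for a seed and $a_v=0$ for a healthy node. An edge $uv$ joins an infected node to a healthy one for a total time $|a_u-a_v|$. The likelihood of a Markov trajectory is the product of its jump rates times the exponential of minus its integrated total rate. Hence the ages of the non-seeds have density
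\begin{equation}\label{eq:density}
\prod_{v\notin S_0:\,a_v>0}\#\{u\sim v:a_u>a_v\}\ \cdot\ \exp\Bigl(-\sum_{uv\in E(G)}|a_u-a_v|\Bigr)
\end{equation}
with respect to the product of the measures $\delta_0+{\rm Leb}_{(0,t)}$.

Each factor of \eqref{eq:density} involves one edge or one closed neighborhood. Since the windows $\Gamma_H(U)$ are disjoint, it involves at most one of the sets $U$. Given the ages outside all the sets $U$, the scores are therefore independent.

Fix one witness, and let $\pi_i$ be the conditional probability that $X=A_i$. Both probabilities vanish unless $p_0$ is the only infected node of $W\setminus U$, so assume that it is. Suppose $X=A_i$. Starting from an infected node of $U$ and passing repeatedly to an older neighbor, we must leave $U$, and the only exit is along the stem to $p_0$. So $a_{p_0}>\dots>a_{p_k}$, and all nodes of $T_i$ are younger than $p_k$. In the product in \eqref{eq:density}, the factors of $p_1,\dots,p_k$ equal $1$, and the factor of $p_0$ does not depend on the ages in $U$.

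For $1\le l<k$, let $c_l$ count the edges from $p_l$ to nodes off the stem. These nodes are healthy, and $\sum c_l=K$. The stem edges contribute $a_{p_0}-a_{p_k}$ to the sum in \eqref{eq:density}. Writing $a=a_{p_k}$, we get, up to a factor that does not depend on $i$,
\[
\pi_i\propto\int_0^\infty\chi(a)\phi_i(a)\,da,\qquad
\chi(a)=e^{a}\int_{a_{p_0}>x_1>\dots>x_{k-1}>a}e^{-\sum_lc_lx_l}\,dx .
\]
Here $\phi_i(a)$ is the integral of the remaining factors over the ages in $T_i$. Each ordering of $T_i$ occupies volume $a^j/j!$. At most $b$ remaining edges contribute to the sum in \eqref{eq:density}, each at most $a$. Hence
\[
e^{-ba}\,w(T_i)\frac{a^j}{j!}\le\phi_i(a)\le w(T_i)\frac{a^j}{j!}.
\]

Shifting every $x_l$ by $a$ shows that $\chi(a)=e^{-(K-1)a}\tilde\chi(a)$ with $\tilde\chi$ nonincreasing. This holds whatever the age of $p_0$. Let $\alpha$ have density proportional to $a^je^{-(K-1)a}$. Two nonincreasing functions of $\alpha$ are nonnegatively correlated, so
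\[
E[\tilde\chi(\alpha)e^{-b\alpha}]\ge E[\tilde\chi(\alpha)]\,E[e^{-b\alpha}]\ge\Bigl(1-\frac{b(j+1)}{K-1}\Bigr)E[\tilde\chi(\alpha)].
\]
Consequently there is a number $I\ge0$ with
\[
(1-\eta)\,w(T_i)\,I\le\pi_i\le w(T_i)\,I\qquad(i=1,2).
\]
It follows that $\pi_2\le\pi_1/((1-\eta)\kappa)$. The conditional mean of $\psi$ is thus at least
\[
\Bigl(1-\frac{\kappa'}{(1-\eta)^2\kappa}\Bigr)\pi_1\ge\gamma\pi_1,
\]
where $\gamma>0$ is the minimum of the bracket over the finitely many parameter values.

If the epidemic spreads on $G'$, the same computation applies with $w'$ and $K'$. It gives $\pi_1\le\kappa'\pi_2/(1-\eta)$, so the conditional mean of $\psi$ is at most $0$.

In both cases only witnesses with $p_0$ infected contribute. Their number is determined by the conditioning, and it is at most $J$ on $\mathcal E_J$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
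Exchanging the graphs changes the sign of $\hat\Psi$, so we work under $P_1$.

If $B(e,R)$ meets $B(e',R)$, then $e'$ has an endpoint in $B(e,2R)$. So each node lies in $B(e,R)$ for at most $C$ usable edges, which gives $M_0\le C|S_0|$. Each window also meets at most $C$ others. We can therefore split the witnesses into at most $C$ classes, each having one type, supporting one graph, and having disjoint windows. At most $CM_s$ windows meet $S_s$.

Let $\Psi=\sum_{\mathcal W_1}\psi-\sum_{\mathcal W_2}\psi$, and let $\Lambda$ be the number of witnesses in $\mathcal W_1$ with $X=A$. Discarding the windows that contain seeds changes $\Psi$ and $\Lambda$ by at most $CM_0$. Among the rest, witnesses for $G_1$ of Types I and II have $\psi=\one\{X=A\}$, and Type I witnesses for $G_2$ have $\psi=0$. Lemmas~\ref{lem:two} and~\ref{lem:three} cover all other classes. A union bound gives
\[
P_1\bigl(\Psi\le\gamma\Lambda-CM_0-u,\ M_t\le M\bigr)\le C\exp\bigl(-u^2/(CM)\bigr).
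\]

Now condition on $S_t$. The variables $\hat x_v$ are independent with means $\one\{v\in S_t\}$, so $\hat\psi$ is unbiased. For both $\hat x_v$ and $1-\hat x_v$, the absolute value and the second moment are at most $1/q$. Hence $|\hat\psi|\le Cq^{-r}$ and $E[\hat\psi^2\mid S_t]\le Cq^{-r}$. Estimates in one class are independent, and $\hat\psi=0$ when $W$ misses $S_t$. Applying Bernstein's inequality in each class, we obtain
\begin{equation}\label{eq:key}
P_1\bigl(\hat\Psi\le\gamma\Lambda-CM_0-u,\ M_t\le M\bigr)\le C\exp\Bigl(-\frac{q^ru^2}{C(M+u)}\Bigr).
\end{equation}
Since $\Lambda\ge0$, this proves (a).

For (b), condition on the process up to time $t-\tau$, and suppose $Z\ge N$. Below, $c_1,c_2>0$ depend only on $g,\rho,\tau$. By the degree bound in the branching condition, we can select at least $c_1N$ exposed edges whose balls $B(e,\rho)$ are disjoint. For each of them take the witness and the set $Q$ of Lemma~\ref{lem:witness}.

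Consider the event that the only rings into $B(e,\rho)$ during $(t-\tau,t]$ are $|Q|$ prescribed ones, which infect $Q$ in order. It forces $S_t\cap W=A$. It involves a bounded number of clocks, so its probability is at least $c_2$. These events are independent. With $c_3=c_1c_2/2$, the Chernoff bound gives
\[
P_1(\Lambda<c_3N,\ Z\ge N)\le e^{-c_3N/4}.
\]
Apply \eqref{eq:key} with $u=\gamma c_3N/3$, and take $c$ small enough that $CM_0\le u$ and $cN\le u$. Since $N\le M$, part (b) follows after decreasing $c$.
\end{proof}

\subsection{A Matching Converse}\label{sec:converse}

The factor $M$ reflects a real obstacle. A test cannot tell where the front is, and missing reports in the infected region imitate it. The following example, which has many seeds, shows that the exponent in Theorem~\ref{thm:main}(b) has the right order for each fixed $q<1$.

\begin{theorem}\label{thm:converse}
Fix $q_0<1$, and take $g\equiv6$, $\rho=R+1$ and $\tau=1$. There are $c,C>0$ with the following property. Let $M$ be a multiple of $4$, $0<N\le cM$ and $q\le q_0$. Then there are connected graphs with $M$ disputed edges, a seed set with $M_0=0$, and a time $t$, such that $P_i(Z<N)\le e^{-N/16}$ for $i=1,2$, and every test satisfies
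\[
P_1({\rm error})+P_2({\rm error})\ge\tfrac12\exp(-Cq^2N^2/M).
\]
\end{theorem}

\begin{proof}
The seeds form a path of $M/4$ nodes, and each carries a copy of the following gadget. The seed is joined to $u_1$. For $l<R$, the nodes $u_l,u_l',u_{l+1}$ form a triangle. The node $u_R$ is joined to four tips $x_1,\dots,x_4$. In $G_1$ we add the edges $x_1x_2$ and $x_3x_4$, and in $G_2$ the edges $x_1x_3$ and $x_2x_4$.

The tips are at distance $R+1$ from the seeds, so $M_0=0$. The four disputed edges of a gadget are exposed if $u_1$ is healthy at time $t-1$. Choose $t$ with $e^{-(t-1)}=2N/M$. The number of such gadgets is binomial with mean $N/2$, and the Chernoff bound gives $P_i(Z<N)\le e^{-N/16}$.

The gadgets evolve independently. Without its seed, a gadget is $2$-edge-connected. Once $u_1$ is infected, the time needed to infect the rest is therefore dominated by a sum $\zeta$ of $2R+2$ independent exponentials of rate $2$. So the probability $\pi$ that a gadget is not fully infected, which is the same in both graphs, satisfies
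\[
\pi\le E[e^{-(t-\zeta)}]\le CN/M.
\]

Let $\mu_i(Y)$ be the probability that the reporting non-seeds of a gadget form the set $Y$. Full infection contributes equally to $\mu_1$ and $\mu_2$. For $c$ small, this gives
\[
|\mu_1(Y)-\mu_2(Y)|\le\pi q^{|Y|},\qquad \mu_i(Y)\ge q^{|Y|}/C.
\]
The automorphisms of $G_1$ that fix all other nodes act transitively on the four tips, and exchanging $x_2$ with $x_3$ turns one gadget into the other. Hence $\mu_1(Y)=\mu_2(Y)$ unless $Y$ contains at least two tips. Therefore
\[
\sum_Y\bigl(\sqrt{\mu_1(Y)}-\sqrt{\mu_2(Y)}\bigr)^2\le Cq^2\pi^2 .
\]
The Hellinger affinity of the two laws of $\Srep$ is thus at least $(1-Cq^2\pi^2)^{M/4}\ge\exp(-Cq^2N^2/M)$. The sum of the two error probabilities is at least half its square.
\end{proof}

\section{Erd\H{o}s--R\'enyi Graphs, Expanders and Grids}\label{sec:topologies}

It remains to show that standard topologies expose many disputed edges.

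\subsection{Erd\H{o}s--R\'enyi Graphs and Expanders}

\begin{definition}
A sequence of graphs is \emph{sparse} if for each $\epsilon>0$ there is $\delta>0$ such that, for large $n$, every set of at most $\delta n$ nodes has total degree at most $\epsilon n$. It is \emph{expanding} if its graphs are connected and for each $\delta>0$ there is $h>0$ such that, for large $n$, every set of between $\delta n$ and $(1-\delta)n$ nodes has at least $hn$ outgoing edges.
\end{definition}

The second property is a variant of large-set expansion \cite{abs}. Bounded-degree expanders have both properties. So does the giant component of an Erd\H{o}s--R\'enyi graph of constant mean degree greater than one, with high probability. Sparsity follows from the Cauchy--Schwarz inequality, since the squared degrees sum to $O(n)$. Expansion is a result of {\L}uczak and McDiarmid \cite{luczak}. As in \cite{mcms}, we then take $V$ to be the giant component.

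Fix $\epsilon\in(0,1/2)$, and let
\[
\mathcal B=\{\epsilon n\le|S_t|\le(1-\epsilon)n\}.
\]
Constants in this subsection depend only on $\epsilon$ and on the parameters in the definition. In particular, $G_2$ may be chosen by an adversary who has seen $G_1$.

\begin{theorem}\label{thm:expander}
Let $G_1$ be sparse and expanding, let $G_2$ be sparse, and suppose $D\ge\epsilon n$. There are a function $g$, a threshold $\theta$ and constants $c,C>0$ such that, for large $n$, every seed set with $|S_0|\le cn$, and all $t$ and $q$, the Witness Algorithm satisfies
\[
P_1({\rm error},\ \mathcal B)\le Ce^{-cq^rn},\qquad P_2({\rm error})\le Ce^{-cq^rn}.
\]
If $G_2$ is also expanding, the threshold $\theta=0$ gives $P_i({\rm error},\mathcal B)\le Ce^{-cq^rn}$ for $i=1,2$.
\end{theorem}

\begin{proof}
The graph $H$ is sparse, so it has at most $C_1n$ edges for some constant $C_1$. Applying sparsity $j+1$ times gives the following.
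\begin{itemize}
\item[$(\dagger)$] For all $j$ and $\epsilon'>0$ there is $\delta>0$ such that any set of at most $\delta n$ nodes meets $B(e,j)$ for at most $\epsilon'n$ edges $e$ of $H$.
\end{itemize}

\emph{Branching condition.} At most $2C_1n/k$ nodes have $H$-degree above $k$. For small $\delta$ and large enough $k$, at most $2\delta n$ nodes lie on bare paths of $G_1$ with more than $k$ nodes. Otherwise we could choose disjoint bare paths of $k$ nodes each, covering between $\delta n$ and $\delta n+k$ nodes. Their union would have at most $2n/k$ outgoing edges, contradicting expansion.

By $(\dagger)$, we can therefore choose $g(j)$ so that at most $2^{-j-3}\epsilon n$ edges violate the branching condition at radius $j$. This fixes $g$ and $R$. For any fixed $\rho$ and large $n$, at most $\epsilon n/4$ edges violate the condition. If $G_2$ is expanding, we choose $g$ to serve both graphs.

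\emph{Front condition.} Take $\delta<\epsilon$ as in $(\dagger)$ with $j=R$ and $\epsilon'=\epsilon/4$. Let $h$ be the expansion constant for $\delta/2$. A set of between $\delta n/2$ and $(1-\delta)n$ nodes has at least $hn$ outgoing edges in $G_1$. By sparsity it has at least $\delta'n$ outside neighbors, for some $\delta'>0$. Put $\rho=R+\lceil1/\delta'\rceil$.

Let $S$ be any set with $\delta n/2\le|S|\le\delta n$. All but $\delta n$ nodes are within $G_1$-distance $\rho$ of $S$. Apply $(\dagger)$ to $S$ and to the set of distant nodes. We find that at least $\epsilon n-3\epsilon n/4=\epsilon n/4$ disputed edges are exposed to $S$.

\emph{Choice of the lag.} Take $c<\delta/2$. Let $t_1<t_2$ be the times at which the epidemic reaches sizes $\lceil\delta n/2\rceil$ and $\lfloor\delta n\rfloor$, and put $\tau_0=\delta/(4C_1)$. The total infection rate is always at most $C_1n$. It is at least $hn$ from time $t_2$ until the size exceeds $(1-\epsilon)n$. By Poisson tail bounds, outside an event of probability $e^{-\Omega(n)}$ we have $t_2-t_1\ge\tau_0$, and the size exceeds $(1-\epsilon)n$ by time $t_2+2/h$.

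On $\mathcal B$ we then have $t_2<t<t_2+2/h$. So $t-k\tau_0\in[t_1,t_2]$ for some positive integer $k\le1+2/(h\tau_0)$, and $Z\ge\epsilon n/4$ for the lag $\tau=k\tau_0$.

Apply Theorem~\ref{thm:main}(b) to each of these boundedly many lags, with $N=\epsilon n/4$ and $M=C_1n$. For some $c'>0$, we get $P_1(\hat\Psi\le c'n,\mathcal B)\le Ce^{-cq^rn}$. Take $\theta=c'n$. For small $c$ the seed term in Theorem~\ref{thm:main}(a) is at most $\theta/2$, and that part bounds $P_2(\hat\Psi>\theta)$. The last claim follows by exchanging the graphs.
\end{proof}

A polynomial number of reports is unavoidable here. Attach four tips to every node of a bounded-degree expander, pair them as in Theorem~\ref{thm:converse}, and start the epidemic in the expander. By the symmetry used there, $P_1$ and $P_2$ agree on every report set with at most one tip from each quadruple. Their total variation distance is therefore $O(q^2n)$, and no test works when $qn=o(\sqrt n)$.

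Because the error is exponentially small, we can also compare many networks at once.

\begin{corollary}
Consider a family of at most $\exp(cq^rn/2)$ graphs on $V$, all sparse and expanding with the same parameters. Suppose the epidemic spreads on one of them from at most $cn$ seeds. There is a rule that returns a member within edit distance $\epsilon n$ of the causative network. The probability that $\mathcal B$ occurs and the rule fails is at most $C\exp(-cq^rn/2)$.
\end{corollary}

\begin{proof}
Return any member whose statistic $\hat\Psi$ is positive against every member at distance $\epsilon n$ or more. By a union bound, the true graph qualifies, except with the stated probability. Since $\hat\Psi$ is antisymmetric in the two graphs, no member far from the true graph then qualifies.
\end{proof}

For fixed $q$, the exponential order cannot be improved, because a snapshot takes at most $2^n$ values. We next turn to the opposite extreme, in which the two graphs are almost identical.

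\begin{theorem}\label{thm:few}
Let $G_1$ be sparse and expanding, and fix one seed and a time $t$. Obtain $G_2$ by deleting $D$ uniformly random edges, where $1\le D\le\epsilon n/4$. Let
\[
{\rm err}=P_1({\rm error},\mathcal B)+P_2({\rm error},\mathcal B),
\]
averaged over the deleted set. For large $n$, the Witness Algorithm with suitable parameters has ${\rm err}\le Ce^{-cq^rD}$, while every test has ${\rm err}\ge(\epsilon/2)^DP_1(\mathcal B)$.
\end{theorem}

Thus, if $q$ is fixed and $P_1(\mathcal B)$ is bounded below, the error can be made to vanish if and only if $D\to\infty$.

\begin{proof}
Here $H=G_1$, so the two conditions of Definition~\ref{def:exposed} for $G_1$ do not depend on the deleted set. Apply the proof of Theorem~\ref{thm:expander} with the empty graph as the rival. On $\mathcal B$, outside an event of probability $e^{-\Omega(n)}$, at least $\epsilon n/4$ edges of $G_1$ satisfy both conditions at one of boundedly many lags.

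The deleted set is independent of the epidemic on $G_1$. By the hypergeometric tail bound it contains $\Omega(D)$ of these edges, except with probability $e^{-\Omega(D)}$. Now apply both parts of Theorem~\ref{thm:main} with $M=D$ and with $\theta$ a small multiple of $D$. Since $M_0$ is bounded, its contribution is negligible once $D$ exceeds a constant. Smaller $D$ are covered by increasing $C$.

For the lower bound, run both epidemics with the same clocks and reporting coins. If no deleted edge transmits the infection in $G_1$ by time $t$, the snapshots coincide, and any test errs under one of the hypotheses. On $\mathcal B$, at most $(1-\epsilon)n-1$ edges have transmitted, out of $|E_1|\ge n-1$. So at least $\epsilon|E_1|$ have not. Since $D\le\epsilon|E_1|/2$, all deleted edges fall among the latter with probability at least $(\epsilon/2)^D$.
\end{proof}

\subsection{Multidimensional Grids}

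Let $G_1$ be the $d$-dimensional torus with $n$ nodes. Call $G_2$ an \emph{$\ell$-modification} if each of its edges joins nodes within grid distance $\ell$, and every node is within grid distance $\ell$ of an endpoint of a disputed edge. For example, the triangular lattice is a $2$-modification of the square lattice.

We use two known facts. First, a set of $k\le n/2$ nodes of the torus has $\Omega(k^{1-1/d})$ outgoing edges \cite{bollobas}. Second, consider the epidemic on $\mathbb Z^d$ started at the origin, and put $\beta=1/(2d+5)$. Kesten's theorem \cite{kesten} gives a compact convex set $B_0$, with $0$ in its interior, such that
\begin{equation}\label{eq:shape}
(t-t^{1-\beta})B_0\cap\mathbb Z^d\subseteq S_t\subseteq(t+t^{1-\beta})B_0
\end{equation}
with probability tending to $1$ as $t\to\infty$.

On the grid, $N$ is at least of order $t^{d-1}$ and $M$ is of order $t^d$, so the plane is exactly borderline for Theorem~\ref{thm:main}. We get past this by restricting $F$ to thin shells. For a node $x$ and an integer $s$, let $F_{x,s}$ be the set of disputed edges with an endpoint in
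\[
x+\bigl((s+2s^{1-\beta})B_0\setminus(s-2s^{1-\beta})B_0\bigr).
\]
The \emph{shell test} takes $B_0$ as given. It runs the Witness Algorithm with $F=F_{x,s}$ and threshold $\theta_s=s^{d-1-\beta/4}$, for every $x$ and every $s$ with $(\log n)^{6d+15}\le s\le cn^{1/d}$. It returns $G_1$ if any run does.

\begin{theorem}\label{thm:grid}
Fix $d\ge2$, $\ell\ge1$ and $q\in(0,1]$. There is $c>0$ such that the following holds for every $\ell$-modification $G_2$ and a single seed. The shell test has $P_2({\rm error})\to0$ for all $t$, and $P_1({\rm error})\to0$ whenever $(\log n)^{6d+16}\le t\le cn^{1/d}$.
\end{theorem}

\begin{proof}
Take $g$ to be a constant bound on the degrees of $H$. The branching condition then holds in $G_1$. Since $B_0$ is convex, $|F_{x,s}|=O(s^{d-\beta})$. Under $P_2$, Theorem~\ref{thm:main}(a) shows that each run returns $G_1$ with probability at most
\[
C\exp\bigl(-\Omega(s^{d-2+\beta/2})\bigr)\le C\exp\bigl(-\Omega((\log n)^{3/2})\bigr).
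\]
There are at most $n^2$ runs, which proves the first claim.

Under $P_1$, let $x$ be the seed, $s=\lfloor t\rfloor$ and $S=S_{t-1}$. For small $c$, with high probability the epidemic has not wrapped around the torus and $S-x$ satisfies \eqref{eq:shape} at time $t-1$. Let $k=(R+2)\ell$. The nodes within grid distance $k$ of $S$ number $\Theta(s^d)$, and at most $n/2$. By the isoperimetric inequality, $\Omega(s^{d-1})$ nodes lie at distance exactly $k+1$ from $S$.

Each such node $v$ is within distance $\ell$ of an endpoint of a disputed edge $e$. The ball $B(e,R)$ lies within grid distance $k$ of $v$, so it misses $S$. Thus $e$ is exposed, with $\rho=k+1+\ell$. By \eqref{eq:shape}, it belongs to $F_{x,s}$. Each edge arises from boundedly many nodes $v$, so $Z=\Omega(s^{d-1})$ for this run. This is much larger than $\theta_s$. By Theorem~\ref{thm:main}(b), the run returns $G_1$ outside a further event of probability at most $C\exp(-\Omega(s^{d-2+\beta}))$.
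\end{proof}

\section{Conclusions}

Two contact networks need not be independent, or even very different, for one snapshot to tell them apart. An exposed disputed edge leaves a local trace with probability bounded below, and these traces can be read without knowing the history of the epidemic. At a fixed reporting rate, this gives an error exponent of the optimal worst-case order.

Several questions remain. Our exponent $r$ is polynomial in the degree bound when $g$ is constant, while the converse only forces $r\ge2$. The other constants are very large, and we have not evaluated the algorithm numerically. We also assume that $q$ is known and that all edges transmit at the same rate. Finally, the test is built from both graphs. It would be interesting to know whether one snapshot can validate a proposed network when no rival is named.

\end{document}
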